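# The Fastest Residual-Based Schedule for Sequential Message Passing in Linear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order a sequential VAMP algorithm should update the nodes of a latent Gaussian variable model with a rotation invariant covariance matrix. The algorithm starts at a fixed point, keeps its scalar parameters frozen, and must adjust to a weak random external field. The large system limit is taken at a fixed number of steps. We consider sign-symmetric rules in which each node acts on its own history of residuals. Under boundedness and regularity assumptions, and on the stable side of the de Almeida–Thouless (AT) line, we prove that updating the largest residuals gives the smallest error in this class at every step. We determine the least work needed for a given accuracy to within one sweep. As the AT line is approached, the optimal rate per update becomes six times that of parallel or random sequential updates.

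## 1 Introduction

Message passing algorithms such as VAMP [1] solve the TAP equations of large probabilistic models by iteration. Çakmak, Lu and Opper [2] studied a version in which each node is updated with probability $\eta$ per step. Using dynamical functionals, they found that the error near a fixed point contracts by the factor $1-\eta(1-\rho)$, where $\rho$ is a model parameter that equals one on the AT line. Random selection therefore saves no work. Per *sweep* of $N$ node updates, the rate near the AT line is about $1-\rho$ for every $\eta$.

The random mask in [2] multiplies the *residuals*, the differences between the proposed and the stored values of the nodes. If the mask may depend on these residuals, what is the best choice, and how much does it save? We answer this for the response of a fixed point to a weak random field, under Assumption 1 and for the rules defined in Section 3.

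1. We prove that the effective single-node dynamics has no memory terms, although the schedule is adaptive (Theorem 1). The fixed point may depend on the random matrix in any way, so no teacher model is needed.

2. For $\rho<1$ and any prescribed numbers of updates per step, the greedy rule minimizes the error at all times simultaneously (Theorem 3). Damping, over-relaxation and momentum cannot improve on it.

3. We compute the optimal rate $\Lambda(\rho)$ per sweep, which the greedy rule approaches for small batches (Theorem 4). It satisfies $\Lambda(\rho)\sim6(1-\rho)$ as $\rho\uparrow1$.

The closest exact analyses concern masks chosen independently of the iterates. These are [2, 3] and the rigorous treatment of random and round-robin updates for Gaussian matrices in [4]. Greedy selection goes back to Gauss and Southwell, and was brought to belief propagation by Elidan, McGraw and Koller [5]. Its analyses in [5, 6, 7] give one-sided bounds. Coleman [8] expresses the gain of a related randomized rule through the shape of the residual vector, which is measured in experiments. Here that shape is computed. We know of no earlier exact rate or optimality theorem for a residual schedule in approximate message passing.

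Our proofs borrow several ideas. The lower bound starts with a reduction like that of Celentano, Montanari and Wu [9], who count full matrix–vector products. It continues with a comparison of the kind used to prove threshold policies optimal in remote estimation [10, 11]. Threshold sampling of a given Brownian motion is known to beat periodic sampling by a factor of three [12, 13]. In our problem the sampled process is itself generated by the sampling rule, and the comparison must control this feedback. Uniformity over fixed points comes from balancing concentration at scale $N^2$ against a net of diagonal matrices, as is done for spectral quantities in [14, 15].

Sections 2 and 3 define the model and the algorithms. Section 4 states the results, Section 5 compares schedules, and Section 6 discusses the scope. The main proofs are in the appendices.

## 2 Latent Gaussian variable models

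Consider the posterior
$$p(\boldsymbol\theta|\mathbf y,\mathbf K)\propto\mathcal N(\boldsymbol\theta|\mathbf 0,\mathbf K)\prod_{i\le N}p(y_i|\theta_i),$$
where $\mathbf K$ has the orthogonal eigenvector matrix $\mathbf O$. Write $\langle\cdot\rangle$ for the average of the entries of a vector, and $\|\mathbf v\|_N=\|\mathbf v\|/\sqrt N$. For scalars $\chi,\lambda,\nu$ with $\lambda+\nu=1/\chi$, define
$$m_\nu(\gamma,y)=\partial_\gamma\ln\int p(y|\theta)e^{-\nu\theta^2/2+\gamma\theta}d\theta,\qquad f_i(\gamma)=\frac{m_\nu(\gamma,y_i)}{\chi}-\gamma,$$
$$\mathbf A=\chi^{-1}\mathbf K(\lambda\mathbf K+\mathbf I)^{-1}-\mathbf I=\mathbf O\,\mathrm{diag}(\mathbf a)\,\mathbf O^\top .$$
A fixed point of the algorithm in [2] satisfies
$$\boldsymbol\gamma^\star=\mathbf Af(\boldsymbol\gamma^\star),\qquad\langle\mathbf a\rangle=\langle\mathbf d\rangle=0,\qquad d_i:=f_i'(\gamma_i^\star).$$

Now multiply the posterior by $\exp(\varepsilon\boldsymbol\xi^\top\boldsymbol\theta)$. With the scalars frozen, the equation to be solved becomes
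$$\boldsymbol\gamma=\mathbf Af(\boldsymbol\gamma)+\varepsilon(\mathbf I+\mathbf A)\boldsymbol\xi .$$

**Assumption 1.**

(i) $\mathbf O$ is Haar distributed, and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $(\mathbf O,\mathbf a,f,\boldsymbol\gamma^\star)$.

(ii) $|a_i|$, $|f_i'|$ and $|f_i''|$ are bounded by a constant $L$.

(iii) As $N\to\infty$, we have $0<\varepsilon=\varepsilon_N\to0$ and, in probability,
$$\langle\mathbf a\rangle\to0,\quad\langle\mathbf d\rangle\to0,\quad\langle\mathbf a^2\rangle\langle\mathbf d^2\rangle\to\rho>0,\quad\varepsilon^{-1}\|\boldsymbol\gamma^\star-\mathbf Af(\boldsymbol\gamma^\star)\|_N\to0 .$$

Approximate fixed points are thus allowed. In the teacher–student setting and the notation of [2],
$$1-\rho=\frac{1-\mathbb E[(m_\nu')^2]\,\mathrm R'(-\chi)}{1-\chi^2\mathrm R'(-\chi)},$$
so $\rho=1$ is the AT line.

## 3 Residual-based sequential VAMP algorithms

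Starting from $\boldsymbol\gamma^{(0)}=\boldsymbol\gamma^\star$, iterate
$$\boldsymbol\phi^{(t)}=\mathbf Af(\boldsymbol\gamma^{(t-1)})+\varepsilon(\mathbf I+\mathbf A)\boldsymbol\xi,\tag{1}$$
$$\boldsymbol\gamma^{(t)}=\boldsymbol\gamma^{(t-1)}+\mathbf P^{(t)}\big[\boldsymbol\phi^{(t)}-\boldsymbol\gamma^{(t-1)}\big],\tag{2}$$
where $\mathbf P^{(t)}$ is a diagonal zero–one matrix. Given $\eta_t\in(0,1]$, the *greedy algorithm* selects the $\lfloor\eta_tN\rfloor$ nodes with the largest $|\phi_i^{(t)}-\gamma_i^{(t-1)}|$.

Updating a node changes $\boldsymbol\phi$ by a multiple of one column of $\mathbf A$. Once $\mathbf A$ is stored, all residuals are therefore maintained at cost $O(N)$ per update. Selection costs only $O(N)$ per step.

We compare the greedy algorithm with a larger class than (2). Put $\sigma=\varepsilon\sqrt{1+\langle\mathbf a^2\rangle}$ and
$$\mathbf x^{(t)}=(\boldsymbol\gamma^{(t)}-\boldsymbol\gamma^\star)/\sigma,\qquad\mathbf z^{(t)}=(\boldsymbol\phi^{(t)}-\boldsymbol\gamma^\star)/\sigma .$$
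A *rule* replaces (2) by
$$x_i^{(t)}=g_t\big(z_i^{(1)},\dots,z_i^{(t)},u_i\big).\tag{3}$$
The $u_i\in\mathbb R^k$ are i.i.d. standard Gaussian seeds, independent of everything else. Equivalently, a node acts on its seed and its past residuals. It does not read $y_i$ or $d_i$.

A rule is *admissible* if each $g_t$ is Borel, is odd under a simultaneous sign change of all its arguments, grows at most linearly, and is continuous almost everywhere for the limiting law (4) below. This covers random, cyclic, reshuffled and threshold schedules, as well as damping, over-relaxation and momentum.

## 4 The dynamical mean-field equations

Let $U$ be a standard Gaussian seed and $X_0=0$. Define recursively a centered Gaussian process $Z$, independent of $U$, by
$$\mathbb E[Z_tZ_s]=1+\rho\,\mathbb E[X_{t-1}X_{s-1}],\qquad X_t=g_t(Z_{1:t},U).\tag{4}$$
The effective residual is $r_t=Z_t-X_{t-1}$. The *greedy rule* is
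$$X_t=X_{t-1}+r_t\mathbf 1\{|r_t|>h_t\},\qquad\Pr(|r_t|>h_t)=\eta_t .\tag{5}$$
Proposition 2 shows inductively that $r_t$ has a positive density under (5). Hence $h_t\ge0$ is unique and the rule is admissible.

**Theorem 1.** *Under Assumption 1, fix an admissible rule and a horizon $T$. The empirical distribution of $(z_i^{(1:T)},x_i^{(1:T)})_{i\le N}$ converges in probability, in the quadratic Wasserstein distance, to the law of $(Z_{1:T},X_{1:T})$. The same holds for the greedy algorithm, with the rule (5).*

A rule has *budget* $(\eta_t)$ if $\Pr(X_t\ne X_{t-1})\le\eta_t$ for all $t$. By Theorem 1 and the portmanteau theorem, this holds whenever step $t$ changes at most $\eta_tN+o(N)$ nodes. The *work*, in sweeps, is $W_t=\eta_1+\dots+\eta_t$.

### 4.1 The perturbed fixed point and the AT line

All rules can be realized on one probability space, generated by independent standard Gaussians $U,Z_1,G_1,G_2,\dots$ Let the linear operator $\mathcal A$ map an orthonormal basis of its $L^2$ space to $\sqrt\rho\,G_1,\sqrt\rho\,G_2,\dots$ The range of $\mathcal A$ is a Gaussian family independent of $(U,Z_1)$, and $\mathbb E[\mathcal AX\,\mathcal AX']=\rho\,\mathbb E[XX']$. Thus (4) is realized by
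$$Z_t=Z_1+\mathcal AX_{t-1}.\tag{6}$$

It follows that $\|r_{t+1}\|_2\ge(1+\rho\|X_t\|_2^2)^{1/2}-\|X_t\|_2$. For $\rho>1$, minimizing the right side gives $\mathbb Er_{t+1}^2\ge1-1/\rho$. For $\rho=1$, the residual can tend to zero only if $\|X_t\|_2\to\infty$. So no admissible rule converges to a solution on or beyond the AT line.

For $\rho<1$, the equation $\Gamma=Z_1+\mathcal A\Gamma$ has the unique solution $\Gamma=\sum_{j\ge0}\mathcal A^jZ_1$. It is Gaussian with variance $V=1/(1-\rho)$. We define the *error* as $e_t=\mathbb E(\Gamma-X_t)^2$, so that $e_0=V$.

This is the limiting error of the algorithm. If $\bar{\boldsymbol\gamma}^{(n)}$ is the $n$th parallel iterate of (1)–(2), then
$$e_t=\lim_{n\to\infty}\ \operatorname*{p-lim}_{N\to\infty}\ \sigma^{-2}\|\boldsymbol\gamma^{(t)}-\bar{\boldsymbol\gamma}^{(n)}\|_N^2 .$$
To see this, apply Theorem 1 to the run that returns to $\boldsymbol\gamma^\star$ at step $t+1$ and then makes $n$ parallel steps.

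### 4.2 Single-time recursion and the optimal rule

**Proposition 2.** *Suppose $X_t=X_{t-1}+p_tr_t$, where $p_t\in\{0,1\}$ is a function of $|r_t|$ and $U$. Then $Z$ has independent increments, and*
$$r_1\sim\mathcal N(0,1),\qquad r_{t+1}=(1-p_t)r_t+\sqrt{\rho\,\mathbb E[p_tr_t^2]}\ \zeta_t\tag{7}$$
*with fresh standard Gaussians $\zeta_t$. If $\rho<1$, then $\Gamma-Z_{t+1}$ is independent of $(Z_{1:t+1},U)$ and has variance $\rho e_t$, and*
$$e_t=\frac{\mathbb Er_{t+1}^2}{1-\rho}=e_{t-1}-\mathbb E[p_tr_t^2].\tag{8}$$

Equations (5), (7) and (8) determine the greedy error $e_t^{\rm gr}$ exactly. By (8), the greedy mask gives the largest immediate gain. The next theorem shows that giving up immediate gain never pays later, even for rules that store values other than the proposed ones.

**Theorem 3.** *Let $\rho<1$. Every admissible rule with budget $(\eta_t)$ satisfies $e_t\ge e_t^{\rm gr}$ for all $t$, where $e_t^{\rm gr}$ is the error of the greedy rule with the same budget.*

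### 4.3 The optimal speed of convergence

Define
$$S(c)=2\int_0^c\!\int_0^xe^{(y^2-x^2)/2}\,dy\,dx=\sum_{j\ge0}\frac{(-1)^jc^{2j+2}}{(j+1)(2j+1)!!}.$$
The ratio $S(c)/c^2$ decreases strictly from $1$ to $0$ (Appendix D). For $0<\rho<1$ we can therefore set
$$\boxed{\ \Lambda(\rho)=\rho c^2,\quad\text{where }c>0\text{ solves }S(c)=\rho c^2.\ }\tag{9}$$

**Theorem 4.** *Let $\rho<1$.*

*(a) Every admissible rule satisfies $e_t\ge e_0\exp[-\Lambda(\rho)(W_t+1)]$.*

*(b) The greedy rule with $\eta_t\equiv\eta$ satisfies $e_t\le\rho^{-1}e_0\exp[-\Lambda_\eta W_t]$. Here $\Lambda_\eta$ is the unique solution in $(0,\eta^{-1}\ln(1/\rho))$ of*
$$\Lambda_\eta=\Lambda(\rho e^{\eta\Lambda_\eta}),$$
*and $\Lambda_\eta\to\Lambda(\rho)$ as $\eta\to0$.*

*(c) As $\rho\uparrow1$ with $\eta$ fixed,*
$$\Lambda(\rho)=6(1-\rho)-\tfrac65(1-\rho)^2+O((1-\rho)^3),\qquad\Lambda_\eta\sim\frac{6(1-\rho)}{1+6\eta}.$$

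**Corollary 5.** *Let $\rho<1$ and $0<\delta<1$. The infimum $W^\star(\delta)$ of the work with which an admissible rule achieves $e_t\le\delta e_0$ satisfies*
$$\Big|W^\star(\delta)-\frac{\ln(1/\delta)}{\Lambda(\rho)}\Big|\le1 .$$

*Proof.* Part (a) gives the lower bound. Part (b) with $\eta\to0$ gives $W^\star\le[\ln(1/\delta)+\ln(1/\rho)]/\Lambda(\rho)$. Parallel updates have $e_t=\rho^te_0$ by (8), so (a) implies $\ln(1/\rho)\le\Lambda(\rho)$. ∎

## 5 Comparison of schedules

For random masks, (8) gives $e_t=[1-\eta(1-\rho)]^te_0$. This is the contraction factor found in [2].

For cyclic updates of $n=1/\eta$ randomly assigned blocks, Proposition 2 gives $e_t=\rho\eta(e_{t-1}+\dots+e_{t-n})$ for $t\ge n$. As $\eta\to0$, the rate per sweep tends to the positive root $\ell$ of $\rho(e^\ell-1)=\ell$.

The table lists the rates per sweep, with $\eta\to0$ for the sequential schedules. The entries are evaluations of the formulas, not simulations.

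| $\rho$ | random | parallel | cyclic | greedy |
|---|---|---|---|---|
| 0.5 | 0.500 | 0.693 | 1.26 | 2.69 |
| 0.9 | 0.100 | 0.105 | 0.207 | 0.588 |
| 0.99 | 0.0100 | 0.0101 | 0.0201 | 0.0599 |
| $\uparrow1$ | $1-\rho$ | $\sim1-\rho$ | $\sim2(1-\rho)$ | $\sim6(1-\rho)$ |

The factor six has two sources. Evenly spaced updates gain a factor of two over random ones. Triggering by the residual gains a further factor of three, as in the sampling of Brownian motion [12]. Moderate batches already give much of the gain: by Theorem 4, $\eta=0.02$ gives a factor above $5.3$ near the AT line.

## 6 Summary and discussion

In linear response, admissible schedules cannot move the AT line, but they can reduce the work near it sixfold. The best of them is the plain greedy rule, which needs no knowledge of $\rho$. Its error depends on the likelihood and the spectrum only through $\rho$.

Three cases are not covered. First, we take $N\to\infty$ before $\eta\to0$, so we do not treat reselection after every single update. Second, we do not treat a start far from the fixed point, or adaptation of the scalars. Third, rules that read the slopes $d_i$ lie outside our class. They can create memory terms, and we expect that they can be faster when the slopes are very uneven.

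## Appendix A. Proof of Theorem 1

Write $\mathbf v\simeq\mathbf v'$ if $\|\mathbf v-\mathbf v'\|_N\to0$ in probability, and let $\circ$ denote the entrywise product. Empirical convergence is meant in the sense of Theorem 1. We first treat odd Lipschitz rules and the linearized recursion
$$\mathbf z^{(t)}=\frac{(\mathbf I+\mathbf A)\boldsymbol\xi}{\sqrt{1+\langle\mathbf a^2\rangle}}+\mathbf A(\mathbf d\circ\mathbf x^{(t-1)}),\qquad\mathbf x^{(t)}=g_t(\mathbf z^{(1:t)},\mathbf u).\tag{10}$$
The *inputs* of $\mathbf A$ are $\mathbf w^{(0)}=\boldsymbol\xi$ and $\mathbf w^{(t)}=\mathbf d\circ\mathbf x^{(t)}$ for $t\ge1$.

### A.1 Deterministic eigenvalues and slopes

Suppose $\mathbf a,\mathbf d$ are deterministic. Passing to subsequences, we may assume that $\langle\mathbf a^2\rangle\to\alpha>0$ and that $\mathbf d$ converges empirically to a variable $D$ with $\mathbb ED=0$ and $\alpha\mathbb ED^2=\rho$.

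We use Haar conditioning [1, Lemma 4]: given its action on a subspace, $\mathbf O$ acts as a Haar isometry between the orthogonal complements of that subspace and of its image. Suppose that the action has been revealed on a subspace of bounded dimension. Let $\mathbf v$ be a known vector whose projection on that subspace is $\simeq\mathbf 0$, with $\|\mathbf v\|_N\to b$. Then $\mathbf O\mathbf v\simeq b\,\mathbf n$, where $\mathbf n$ is a standard Gaussian vector independent of the past, on an enlarged probability space. The same holds for $\mathbf O^\top$.

We construct vectors $\mathbf v_1,\mathbf v_2,\dots$ with two properties:

- Up to $\simeq$, they are fixed linear combinations of the inputs seen so far, and conversely. Their empirical limits are orthonormal in $L^2$.
- $\mathbf O^\top\mathbf v_j\simeq\mathbf n_j$ and $\mathbf A\mathbf v_j\simeq\sqrt\alpha\,\mathbf n_j'$, where the $\mathbf n_j,\mathbf n_j'$ are independent standard Gaussian vectors, independent of $(\boldsymbol\xi,\mathbf u)$.

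Suppose $\mathbf v_1,\dots,\mathbf v_m$ have been constructed and only these products have been revealed. Compute the next input with $\sqrt\alpha\,\mathbf n_j'$ in place of $\mathbf A\mathbf v_j$. By the Lipschitz property this changes nothing up to $\simeq$. The $i$th entry is now a function of $d_i,\xi_i,u_i$ and the $n'_{j,i}$, so the law of large numbers gives joint empirical convergence.

The limits of the inputs are a standard Gaussian $\Xi$ and the products $DX_t$. Each is orthogonal to the limit of every $\mathbf n'_j$. For $\Xi$ this follows from independence. For $DX_t$ it holds because $D$ is centered and independent of all the other variables.

Apply a Gram–Schmidt step to the new input, using the coefficients of the limit. If the limiting remainder is zero, nothing more needs to be revealed. Otherwise normalize it to obtain $\mathbf v_{m+1}$. The normalized Gram matrix of $\mathbf v_1,\dots,\mathbf v_{m+1},\mathbf A\mathbf v_1,\dots,\mathbf A\mathbf v_m$ tends to an invertible diagonal matrix. Hence $\mathbf O^\top\mathbf v_{m+1}\simeq\mathbf n_{m+1}$.

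Since $\langle\mathbf a\rangle\to0$, the normalized Gram matrix of the vectors $\mathbf n_j,\mathbf a\circ\mathbf n_j$ with $j\le m+1$ also tends to an invertible diagonal matrix. Hence
$$\mathbf A\mathbf v_{m+1}=\mathbf O(\mathbf a\circ\mathbf O^\top\mathbf v_{m+1})\simeq\sqrt\alpha\,\mathbf n'_{m+1},$$
which completes the induction.

The limits of the $\mathbf A\mathbf w^{(t)}$ are therefore jointly Gaussian and independent of $(D,\Xi,U)$. Their covariance is $\alpha$ times the Gram matrix of the limiting inputs. Now $\mathbb E[\Xi DX_t]=0$ and $\alpha\mathbb E[D^2X_sX_t]=\rho\,\mathbb E[X_sX_t]$. Substituting in (10) gives (4).

### A.2 Arbitrary dependence on the Haar matrix

Fix a Lipschitz function $\psi$. Let $\Psi=\|\psi(\mathbf z^{(1:T)},\mathbf u)\|_N$, with $\psi$ applied to each node, and let $\bar\Psi(\mathbf O,\mathbf a,\mathbf d)$ be its mean over $(\boldsymbol\xi,\mathbf u)$. Convergence of all such $\Psi$ implies empirical convergence, because $\psi^2$ can be the squared norm or any bounded Lipschitz function plus a constant. Constants below are uniform in $N$, $\mathbf O$ and $(\mathbf a,\mathbf d)\in[-L,L]^{2N}$.

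Each input is an odd, $C$-Lipschitz function of $(\boldsymbol\xi,\mathbf u)$. It has mean zero, so the Gaussian Poincaré inequality gives
$$\mathbb E_{\boldsymbol\xi,\mathbf u}[\mathbf w^{(t)}\mathbf w^{(t)\top}]\preceq C\mathbf I.\tag{11}$$
By induction in (10), replacing $\mathbf O$ by $\mathbf O'$ changes the trajectory by at most $C\sum_{t<T}\|(\mathbf A-\mathbf A')\mathbf w^{(t)}\|$ in Euclidean norm. By (11), the mean of this bound is at most $C\|\mathbf A-\mathbf A'\|_F$. Therefore
$$|\bar\Psi(\mathbf O,\mathbf a,\mathbf d)-\bar\Psi(\mathbf O',\mathbf a,\mathbf d)|\le CN^{-1/2}\|\mathbf O-\mathbf O'\|_F .$$

Changing the sign of a column of $\mathbf O$ leaves $\mathbf A$ unchanged, so we may work on $SO(N)$. There, a function with Frobenius Lipschitz constant $\ell$ deviates from its mean by more than $\delta$ with probability at most $2e^{-c_0N\delta^2/\ell^2}$, for an absolute constant $c_0>0$ [16, Theorem 5.17]. For $\bar\Psi$ this bound is $2e^{-N^2\delta^2/C}$.

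The function $\bar\Psi$ is also $C$-Lipschitz in $(\mathbf a,\mathbf d)$ for the maximum norm. The cube has a $\delta$-net with at most $(1+2L/\delta)^{2N}$ points. A union bound yields
$$\sup_{\mathbf a,\mathbf d}|\bar\Psi-\mathbb E_{\mathbf O}\bar\Psi|\to0\quad\text{in probability}.$$

By A.1 and the bound $\mathbb E\Psi^2\le C$, the deterministic function $\mathbb E_{\mathbf O}\bar\Psi$ tends to $\|\psi(Z_{1:T},U)\|_2$ along every deterministic sequence $(\mathbf a,\mathbf d)$ with the limits in Assumption 1(iii). It therefore does so in probability along random sequences with those limits. Finally, $\mathrm{Var}_{\boldsymbol\xi,\mathbf u}\Psi\le C/N$, and $(\boldsymbol\xi,\mathbf u)$ is independent of $(\mathbf O,\mathbf a,\mathbf d)$. This proves the theorem for (10) with odd Lipschitz rules.

### A.3 The nonlinear iteration and discontinuous rules

Let $\mathbf z,\mathbf x$ now come from (1) and an admissible rule. We prove the following by induction on $t$.

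$(\mathrm C_t)$ For every $\delta>0$ there is an odd Lipschitz rule whose trajectory $\mathbf z'$ under (10) and effective process $Z'$ under (6) satisfy, for all $s\le t$,
$$\|Z'_s-Z_s\|_2\le\delta,\qquad\Pr(\|\mathbf z'^{(s)}-\mathbf z^{(s)}\|_N>\delta)\to0 .$$

Assumption 1(iii) gives $(\mathrm C_1)$. Together with A.2, $(\mathrm C_t)$ implies empirical convergence of $(\mathbf z^{(1:t)},\mathbf u)$. Almost everywhere continuity and linear growth extend this convergence to include $\mathbf x^{(1:t)}$.

Given $\delta$, choose a Lipschitz $g'_t$ within $\delta$ of $g_t$ in $L^2$ of the law of $(Z_{1:t},U)$. This law is symmetric, so we may take $g_t'$ odd. Then choose $g'_1,\dots,g'_{t-1}$ from $(\mathrm C_t)$ with tolerance $\delta/(1+t\,\mathrm{Lip}\,g'_t)$. It follows that
$$\|X'_t-X_t\|_2\le2\delta,\qquad\|\mathbf x'^{(t)}-\mathbf x^{(t)}\|_N\le2\delta+o_P(1).$$
The Taylor remainder satisfies
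$$\big|\sigma^{-1}[f_i(\gamma_i^\star+\sigma x)-f_i(\gamma_i^\star)]-d_ix\big|\le L\min(\sigma x^2,2|x|).$$
Evaluated at $\mathbf x^{(t)}$ it is $\simeq\mathbf 0$, because $\sigma\to0$ and empirical convergence makes the squared entries uniformly integrable. Hence
$$\|\mathbf z'^{(t+1)}-\mathbf z^{(t+1)}\|_N\le2L^2\delta+o_P(1),\qquad\|Z'_{t+1}-Z_{t+1}\|_2\le2\sqrt\rho\,\delta .$$
Since $\delta$ is arbitrary, $(\mathrm C_{t+1})$ follows.

This argument needs (3) to hold only up to $\simeq$ at each step. That is the case for a greedy step. By induction, the residuals converge empirically to $r_t$, which has a positive density. The empirical cutoff therefore tends to $h_t$, and the greedy and threshold masks differ on $o_P(N)$ nodes. By uniform integrability, the resulting vectors agree up to $\simeq$. ∎

## Appendix B. Proof of Proposition 2

Suppose that $Z_1,Z_2-Z_1,\dots,Z_t-Z_{t-1}$ are independent. By (6), the next increment is $\mathcal A(p_tr_t)$. It is orthogonal to $Z_1$, and its covariance with $Z_{s+1}-Z_s$ is $\rho\,\mathbb E[p_sr_sp_tr_t]$.

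For $s<t$, condition on $(Z_{1:s},U)$. On $\{p_s=1\}$ the residual has been reset to zero. Reversing the signs of the increments between times $s$ and $t$ then reverses $r_{s+1},\dots,r_t$ and preserves $p_{s+1},\dots,p_t$. So the covariance vanishes. Joint Gaussianity gives independence, and (7) follows.

Now let $\rho<1$, and continue the rule after time $t$ with $p_s=1$. Then $Z_s\to\Gamma$ in $L^2$, since $\mathcal A$ is a strict contraction. Thus $\Gamma-Z_{t+1}$ is the sum of the later independent increments, whose variances are $\rho^j\mathbb Er_{t+1}^2$ for $j\ge1$. Writing $\Gamma-X_t=r_{t+1}+(\Gamma-Z_{t+1})$ gives the first equality in (8) and the variance $\rho e_t$. The second equality follows from (7), which gives $\mathbb Er_{t+1}^2=\mathbb Er_t^2-(1-\rho)\mathbb E[p_tr_t^2]$. ∎

## Appendix C. Proof of Theorem 3

In Appendices C and D, $r_t$ denotes the greedy residual, $r_t^+=(1-p_t)r_t$, and $v_t$ is the variance of the greedy field $Z_t$. By Proposition 2, the Gaussian term in (7) has variance $v_{t+1}-v_t$, and
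$$v_1=1,\qquad V-v_{t+1}=\rho e_t^{\rm gr},\qquad e_t^{\rm gr}=\mathbb E(r_t^+)^2+V-v_t .\tag{12}$$

The following lemma treats a competing rule as a sampler of Brownian motion. How far the sampler may look depends on how informative its past samples were.

**Lemma 6.** *Let $B$ be a standard Brownian motion on $[0,V]$, independent of a $\sigma$-field $\mathcal G_0$. Let $\mathcal G_v$ be generated by $\mathcal G_0$ and $B|_{[0,v]}$. Let $0\le v_1'\le v_2'\le\dots\le V$ be deterministic, with $v_1'\le1$. Suppose that $X_0'$ is $\mathcal G_0$-measurable and $X_t'$ is $\mathcal G_{v_t'}$-measurable. Put*
$$e_t'=\mathbb E\,\mathrm{Var}\big(B(V)\mid X_0',\dots,X_t'\big).$$
*If $\Pr(X_t'\ne X_{t-1}')\le\eta_t$ and $V-v'_{t+1}\ge\rho e_t'$ for all $t\ge1$, then $e_t'\ge e_t^{\rm gr}$ for all $t\ge1$. The same holds on a finite horizon.*

*Proof.* Let $\mathcal H_t=\sigma(X'_0,\dots,X'_t)$. We show by induction that $v_t'\le v_t$ and
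$$\Pr(|B(v_t)-Q|\le\ell)\le\Pr(|r_t|\le\ell)\tag{13}$$
for all $\ell\ge0$ and all $\mathcal H_{t-1}$-measurable $Q$.

We use one elementary fact: for a centered Gaussian $G$, the probability $\Pr(|y+G|\le\ell)$ is a nonincreasing function of $|y|$. This gives (13) for $t=1$, where $Q$ is independent of $B$.

Assume the claim at time $t$, and let $Q=q(X'_0,\dots,X'_t)$. On the event $X'_t=X'_{t-1}$, this variable equals $q(X'_0,\dots,X'_{t-1},X'_{t-1})$, which is $\mathcal H_{t-1}$-measurable. Hence
$$\Pr(|B(v_t)-Q|\le\ell)\le\min\{1,\eta_t+\Pr(|r_t|\le\ell)\}=\Pr(|r_t^+|\le\ell).\tag{14}$$
The equality holds because the greedy rule moves the outermost mass $\eta_t$ to zero.

Since $v'_t\le v_t$, the increments of $B$ after $v_t$ are independent of $B(v_t)-Q$. By (14) and (12),
$$\mathbb E(B(V)-Q)^2\ge\mathbb E(r_t^+)^2+V-v_t=e_t^{\rm gr}.$$
Minimizing over $Q$ gives $e'_t\ge e_t^{\rm gr}$. Consequently $v'_{t+1}\le V-\rho e_t^{\rm gr}=v_{t+1}$.

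Finally, add the independent increment $B(v_{t+1})-B(v_t)$ to $B(v_t)-Q$. By the elementary fact and (7), inequality (14) then gives (13) at time $t+1$. ∎

Now take any admissible rule with budget $(\eta_t)$ on a finite horizon, with effective process $(Z,X)$. Orthonormalize $Z_1,Z_2,\dots$, omitting zero remainders, to obtain independent standard Gaussians $N_s$. Put $b_s=\mathbb E[\Gamma N_s]$ and $v_t'=\sum_{s\le t}b_s^2$. Then $v'_1=1$.

Inserting independent Brownian bridges produces a Brownian motion with
$$B(v_t')=\sum_{s\le t}b_sN_s,\qquad B(V)=\Gamma .$$
Let $\mathcal G_0$ be generated by $U$ and those $N_s$ with $b_s=0$. It is independent of $B$, and $X'_t:=X_t$ is $\mathcal G_{v'_t}$-measurable.

Since $\Gamma=Z_1+\mathcal A\Gamma$ and $Z_1$ is orthogonal to the range of $\mathcal A$, equation (6) gives the following identity between $L^2$ distances:
$$V-v'_{t+1}=\mathrm{dist}^2(\Gamma,\mathrm{span}\,Z_{1:t+1})=\rho\,\mathrm{dist}^2(\Gamma,\mathrm{span}\,X_{1:t}).$$
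The right side is at least $\rho e'_t$. Lemma 6 therefore applies, and $e_t\ge e'_t\ge e_t^{\rm gr}$. ∎

## Appendix D. Proof of Theorem 4

The function
$$\beta(x)=\frac{S'(x)}{2x}=\int_0^1e^{-x^2(1-y^2)/2}\,dy$$
decreases strictly from $1$ to $0$ on $(0,\infty)$. So does $S(c)/c^2=\int_0^12y\,\beta(cy)\,dy$. Hence $\Lambda(\rho)=S(c)$ is continuous and strictly decreasing in $\rho$, and it tends to zero as $\rho\uparrow1$.

Introduce the time $\tau=\ln[V/(V-v)]$. While a stored value $X$ stays constant, Itô's formula shows that
$$Y=\frac{B(v)-X}{\sqrt{V-v}}$$
is a diffusion in $\tau$ with generator $\mathcal L=\frac12\partial_y^2+\frac y2\partial_y$. Direct differentiation gives
$$\mathcal LS=1,\qquad\mathcal Ly^2=1+y^2.\tag{15}$$

### D.1 The lower bound

By Theorem 3 it suffices to treat the greedy rule. By Proposition 2 we may write $Z_t=B(v_t)$. On $[v_t,v_{t+1})$, define $Y$ using the stored value $X_t$. By (8) and (12), on this interval
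$$\mathbb E(B(v)-X_t)^2\le\mathbb Er_{t+1}^2=\frac{1-\rho}{\rho}(V-v_{t+1})\le\frac{1-\rho}{\rho}(V-v).$$
Thus $\mathbb E(1+Y^2)\le1/\rho$ at all times.

With $c$ as in (9), put
$$M=S(c)-\beta(c)c^2=c^2(\rho-\beta(c))>0,$$
and define
$$\Phi(y)=\frac{S(y)-\beta(c)y^2}{M}\quad(|y|\le c),\qquad\Phi(y)=1\quad(|y|>c).$$
On $[0,c]$ we have $M\Phi'(y)=2y(\beta(y)-\beta(c))$. So $\Phi$ is even, $C^1$ and piecewise $C^2$, with $0=\Phi(0)\le\Phi\le1$ and $\Phi''(c-)\le0$. Moreover, for $|y|\ne c$,
$$\mathcal L\Phi(y)\ge\frac{1-\beta(c)(1+y^2)}{M}.$$
For $|y|<c$ this is an equality by (15). For $|y|>c$ the left side is zero, while the right side is at most its value at $c$, which is $\Phi''(c-)/2\le0$.

Itô's formula applies to $\Phi$, since $\Phi'$ is Lipschitz. Between update steps, $\mathbb E\Phi(Y)$ therefore grows in $\tau$ at rate at least
$$\frac{1-\beta(c)/\rho}{M}=\frac1{\rho c^2}=\frac1{\Lambda(\rho)}.$$
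Step $s$ lowers $\mathbb E\Phi(Y)$ by at most $\eta_s$. By (12), the interval from $v_1$ to $v_{t+1}$ has length $\ln(e_0/e_t^{\rm gr})$ in $\tau$. Since $0\le\Phi\le1$, we obtain
$$\frac{\ln(e_0/e^{\rm gr}_t)}{\Lambda(\rho)}-W_t\le1,$$
which is (a).

### D.2 The upper bound

The function $\ell\mapsto\Lambda(\rho e^{\eta\ell})-\ell$ is continuous and strictly decreasing on $[0,\eta^{-1}\ln(1/\rho))$, and it changes sign. This defines $\Lambda_\eta$. Since $\Lambda_\eta\le\Lambda(\rho)$, continuity gives $\Lambda_\eta\to\Lambda(\rho)$ as $\eta\to0$.

Put $\Delta=\eta\Lambda_\eta$, and now choose $c$ with $S(c)/c^2=\rho e^\Delta$. Then $S(c)=\Lambda_\eta$. Consider the diffusion with generator $\mathcal L$, reset to zero whenever it reaches $\pm c$. By (15) and Dynkin's formula, a cycle has mean length $S(c)$, and the integral of $1+Y^2$ over a cycle has mean $c^2$. By the renewal–reward theorem, the stationary version satisfies
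$$\mathbb E(1+Y^2)=\frac{c^2}{S(c)}=\frac{e^{-\Delta}}\rho .$$
Its mean number of resets in a time interval of length $\Delta$ is $\Delta/S(c)=\eta$.

Draw $Y(0)$ from the stationary law, independently of $B$, and let it generate $\mathcal G_0$. Start from the stored value $X(0)=-\sqrt V\,Y(0)$. Reset $X(v)$ to $B(v)$ whenever $|B(v)-X(v)|$ reaches $c\sqrt{V-v}$. This realizes the stationary process.

Set $v'_t=V(1-e^{-(t-1)\Delta})$, $X'_0=X(0)$ and $X'_t=X(v'_t)$. Then $\Pr(X'_t\ne X'_{t-1})\le\eta$, and
$$e'_t\le\mathbb E(B(V)-X'_t)^2=(V-v'_t)\,\mathbb E(1+Y^2)=\frac{V-v'_{t+1}}\rho .$$
Lemma 6 applies and gives $e_t^{\rm gr}\le e'_t\le\rho^{-1}Ve^{-t\Delta}$, which is (b).

### D.3 Expansion near the AT line

Inverting $\rho=1-c^2/6+c^4/45+O(c^6)$ gives
$$c^2=6(1-\rho)+\tfrac{24}5(1-\rho)^2+O((1-\rho)^3).$$
Multiplying by $\rho$ yields the expansion of $\Lambda(\rho)$.

For fixed $\eta$, put $q=\ln(1/\rho)-\eta\Lambda_\eta$. It lies in $(0,\ln(1/\rho))$, so it tends to zero as $\rho\uparrow1$. Hence $\Lambda_\eta=\Lambda(e^{-q})=(6+o(1))q$. Solving for $\Lambda_\eta$ completes (c). ∎

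## References

[1] S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inf. Theory* 65 (2019) 6664.

[2] B. Çakmak, Y. M. Lu and M. Opper, Analysis of random sequential message passing algorithms for approximate inference, arXiv:2202.08198.

[3] B. Çakmak and M. Opper, Exact solution to the random sequential dynamics of a message passing algorithm, arXiv:2101.01571.

[4] R. Rossetti, B. Nazer and G. Reeves, Linear operator approximate message passing (OpAMP), arXiv:2405.08225.

[5] G. Elidan, I. McGraw and D. Koller, Residual belief propagation: informed scheduling for asynchronous message passing, *UAI* (2006).

[6] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss–Southwell rule than random selection, *ICML* (2015).

[7] A. Frommer and D. B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

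[8] E. Coleman, Residual-weighted randomized Jacobi: sharpened bounds via residual concentration and asynchronous extension, arXiv:2606.01232.

[9] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *COLT* (2020).

[10] B. Hajek, K. Mitzel and S. Yang, Paging and registration in cellular networks: jointly optimal policies and an iterative algorithm, *IEEE Trans. Inf. Theory* 54 (2008) 608.

[11] G. M. Lipsa and N. C. Martins, Remote state estimation with communication costs for first-order LTI systems, *IEEE Trans. Autom. Control* 56 (2011) 2013.

[12] K. J. Åström and B. M. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, *IEEE CDC* (2002).

[13] Y. Sun, Y. Polyanskiy and E. Uysal-Biyikoglu, Remote estimation of the Wiener process over a channel with random delay, arXiv:1701.06734.

[14] D. Jekel, J. S. Sandhu and J. Shi, Potential Hessian ascent: the Sherrington–Kirkpatrick model, arXiv:2408.02360.

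[15] Y. R. Pei, TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses, arXiv:2610.06490.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019).
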